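\documentclass[12pt]{article}
\usepackage{latexsym,amsfonts,amssymb,amsmath}

\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}

\begin{document}

\title{\bf A short proof of the $7/32$ bound for Rademacher sums with at most seven terms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
\noindent Let $\epsilon_1,\dots,\epsilon_n$ be independent uniform random signs and let $a\in\mathbb{R}^n$. Hu, Lan and Sun proved that $P(|a_1\epsilon_1+\cdots+a_n\epsilon_n|\geq\|a\|)\geq\frac{7}{32}$ when $n\leq 7$. We give a short, self-contained proof of their theorem, based on two one-line estimates for $\|a\|^2$. The same estimates recover their optimal constants for the strict inequality, for every $n\leq 7$ and non-zero coefficients.
\end{abstract}

\section{Introduction}

A unit vector $a=(a_1,\dots,a_n)$ has $2^n$ sign sums $S=\pm a_1\pm\cdots\pm a_n$, and the average of their squares is $1$. Hence some of them satisfy $|S|\geq1$. Hitczenko and Kwapie\'{n} \cite{HK94} conjectured in 1994 that the proportion of such sums is always at least $\frac{7}{32}$.

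In the language of probability, let $\epsilon=(\epsilon_1,\dots,\epsilon_n)$ be uniformly distributed on $\{-1,1\}^n$. Write $a\cdot\epsilon=\sum_i a_i\epsilon_i$, let $\|a\|$ be the Euclidean norm, and put
$$
G_n=\inf\left\{P\left(|a\cdot\epsilon|\geq\|a\|\right):a\in\mathbb{R}^n\right\},\qquad G=\inf_n G_n.
$$
Six equal coefficients give the probability $\frac{7}{32}$, so the conjecture amounts to $G=\frac{7}{32}$.

The positivity of $G$ goes back to Burkholder \cite{Bu68}. The lower bounds $\frac14e^{-4}$, $\frac1{10}$ and $\frac3{16}$ are due to Hitczenko and Kwapie\'{n} \cite{HK94}, Oleszkiewicz \cite{Ol96}, and Dvo\v{r}\'{a}k and Klein \cite{DK21}, respectively. Hollom and Portier \cite{HP23} settled the conjecture for all $n$ by a long, computer-assisted argument. In small dimensions there are elementary proofs. Oleszkiewicz \cite{Ol96} obtained $G_6=\frac7{32}$, Hu, Lan and Sun \cite{HLS19} obtained $G_7=\frac7{32}$, and the note \cite{Note23} treats $n=8$. Hu, Lan and Sun also computed, for $n\leq7$, the constants
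$$
G_n'=\inf\left\{P\left(|a\cdot\epsilon|>\|a\|\right):a\in(\mathbb{R}\setminus\{0\})^n\right\}.
$$

The purpose of this paper is to give a simpler proof of these two results of \cite{HLS19}. (The reformulations of Tomaszewski's conjecture in that paper are independent of them and are not discussed here.) For a unit vector with $a_1\geq\cdots\geq a_7\geq0$, the task is to find $14$ sign sums that are at least $1$. In \cite{HLS19} this takes four quadratic inequalities, each verified on its own region, and a count in five subcases. We show instead that, outside the easy case $a_1+a_2\geq1$, the count is always
$$
14=1+7+6:
$$
the sum with no minus sign, all seven sums with one minus sign, and six sums with two minus signs.

Some of the ingredients are known. Splitting according to the size of $a_1+a_2$ is standard in this subject (cf. \cite{DK21,KK20}). Comparing sign sums by moving a minus sign to a smaller coefficient is the counting device of \cite{HLS19}. The pairs $\{1,7\}$, $\{3,6\}$, $\{4,5\}$ used below also come from \cite[Section 3.2, Case 2]{HLS19}, where they are handled under the assumption $a_1<a_4+a_5$ by expanding and regrouping a sum of three squares. The simplification lies in Lemmas \ref{lem-one} and \ref{lem-two}. The first supplies all the sums with one minus sign at once. The second treats the three pairs in one line, without that assumption.

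Section 2 contains the two theorems. The lemmas are proved in Section 2.1, and the theorems are deduced from them in Sections 2.2 and 2.3. No result from the literature is used.

\section{On Hitczenko-Kwapie\'{n}'s inequality for $n\leq7$}

The main result is the following theorem, first proved in \cite[Theorem 3.1]{HLS19}.

\begin{thm}\label{thm-main}
If $n\leq7$ and $a\in\mathbb{R}^n$, then
$$
P\left(|a\cdot\epsilon|\geq\|a\|\right)\geq\frac{7}{32}.
$$
\end{thm}

\begin{rem}
The event $|\epsilon_1+\cdots+\epsilon_6|\geq\sqrt6$ occurs exactly when at least five of the signs agree, which has probability $\frac{14}{64}$. As a zero coefficient may be appended, Theorem \ref{thm-main} gives $G_6=G_7=\frac7{32}$.
\end{rem}

The same lemmas yield the companion result \cite[Theorem 3.3]{HLS19}.

\begin{thm}\label{thm-strict}
$(G_1',\dots,G_7')=\left(0,\frac12,\frac14,\frac18,\frac14,\frac3{16},\frac7{32}\right)$.
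\end{thm}

\subsection{Two lemmas}

Theorem \ref{thm-main} is trivial for $a=0$. The probabilities in both theorems are unchanged if we rescale $a$, permute its coordinates or change their signs. So we assume from now on that
$$
\|a\|=1,\qquad a_1\geq a_2\geq\cdots\geq a_n\geq0.
$$
For $J\subseteq\{1,\dots,n\}$, let
$$
S_J=\sum_{i\notin J}a_i-\sum_{i\in J}a_i.
$$
Deleting a minus sign, or moving it to a larger index, does not decrease this sum.

\begin{lem}\label{lem-one}
Suppose that $n\geq2$, $a_1<1$ and $a_1+a_2\leq1$. Then $S_J\geq1$ for all $n+1$ sets $J$ with $|J|\leq1$. If $a_n>0$, these inequalities are all strict unless $a_2=\cdots=a_n=1-a_1$.
\end{lem}

\noindent{\bf Proof.} Since $0\leq a_i\leq1-a_1$ for $i\geq2$,
\begin{equation}\label{eq-one}
(1-a_1)(1+a_1)=a_2^2+\cdots+a_n^2\leq(1-a_1)(a_2+\cdots+a_n).
\end{equation}
Dividing by $1-a_1$ gives $S_{\{1\}}\geq1$, and $S_J\geq S_{\{1\}}$ whenever $|J|\leq1$. If $a_n>0$, equality in (\ref{eq-one}) forces $a_i=1-a_1$ for every $i\geq2$. \hfill$\square$

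\begin{lem}\label{lem-two}
Suppose that $n=7$. Then there are six sets $J$ with $|J|=2$ and $S_J\geq1$. If $a_7>0$, they can be chosen with $S_J>1$.
\end{lem}

\noindent{\bf Proof.} Let $x\geq y\geq z$ be the numbers $a_1+a_7$, $a_3+a_6$, $a_4+a_5$, arranged in order. Since $a_i^2\leq a_2a_i$ for $3\leq i\leq6$,
\begin{equation}\label{eq-two}
1\leq(a_1+a_7)^2+a_2(a_3+a_6)+a_2(a_4+a_5)+a_2^2\leq(x+a_2)^2.
\end{equation}
Among $\{1,7\}$, $\{3,6\}$, $\{4,5\}$, choose a pair $K$ whose coefficients add up to $z$. Then
$$
S_K=a_2+x+y-z\geq a_2+x\geq1.
$$
Whichever pair $K$ is, moving minus signs to larger indices gives six pairs $J$ with $S_J\geq S_K$:
\begin{center}
\begin{tabular}{c|l}
$K$ & the six pairs $J=\{i,j\}$\\ \hline
$\{1,7\}$ & $1\leq i\leq6$, \ $j=7$\\
$\{3,6\}$ & $i\in\{3,4,5\}$, \ $j\in\{6,7\}$\\
$\{4,5\}$ & $4\leq i<j\leq7$
\end{tabular}
\end{center}
If $a_7>0$, the term $2a_1a_7$ makes the first inequality in (\ref{eq-two}) strict, so $S_K>1$. \hfill$\square$

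\subsection{Proof of Theorem \ref{thm-main}}

Appending zeros to $a$, we may take $n=7$. As $a\cdot\epsilon$ is symmetric, we have to show that $P(a\cdot\epsilon\geq1)\geq\frac{14}{128}$.

If $a_1+a_2\geq1$, then $a\cdot\epsilon\geq1$ on the event
\begin{equation}\label{eq-event}
\left\{\epsilon_1=\epsilon_2=1,\ \ a_3\epsilon_3+\cdots+a_n\epsilon_n\geq0\right\},
\end{equation}
which has probability at least $\frac14\cdot\frac12=\frac{16}{128}$ by independence and symmetry.

If $a_1+a_2<1$, then $S_J\geq1$ for eight sets with $|J|\leq1$ by Lemma \ref{lem-one}, and for six sets with $|J|=2$ by Lemma \ref{lem-two}. These account for $14$ of the $128$ sign vectors. \hfill$\square$

\subsection{Proof of Theorem \ref{thm-strict}}

Now $a_n>0$. Let $N$ be the number of sets $J$ with $S_J>\|a\|$, so that $P(|a\cdot\epsilon|>\|a\|)=N/2^{n-1}$. We have to show that the minimum of $N$ is the number $N_n$ in the table below. The vectors listed there, written without normalization, attain these values.
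\begin{center}
\begin{tabular}{c|c|l|l}
$n$ & $N_n$ & vector & the sets $J$ with $S_J>\|a\|$\\ \hline
$1$ & $0$ & $(1)$ & none\\
$2,3,4$ & $1$ & $(1,\dots,1)$ & $\varnothing$\\
$5$ & $4$ & $(2,2,1,1,1)$ & $\varnothing,\{3\},\{4\},\{5\}$\\
$6$ & $6$ & $(2,1,1,1,1,1)$ & $\varnothing,\{2\},\dots,\{6\}$\\
$7$ & $14$ & $(2,2,2,1,1,1,1)$ & $|J|\leq1$, and the pairs in $\{4,5,6,7\}$
\end{tabular}
\end{center}

It remains to prove that $N\geq N_n$. This is trivial for $n=1$, and for $n=2,3,4$ it follows from $a_1+\cdots+a_n>\|a\|$. Let $n\in\{5,6,7\}$, and note that $a_1<1$.

If $a_1+a_2>1$, then $a\cdot\epsilon>1$ on the event (\ref{eq-event}), so $N\geq2^{n-3}\geq N_n$.

If $a_1+a_2\leq1$ and the inequalities $S_J\geq1$ of Lemma \ref{lem-one} are all strict, then $N\geq n+1$. This is enough for $n=5,6$. For $n=7$, Lemma \ref{lem-two} adds six pairs, so $N\geq14$.

By Lemma \ref{lem-one}, the only other possibility is $a_2=\cdots=a_n=1-a_1$. In this case every $J\subseteq\{2,\dots,n\}$ with $2|J|<n-2$ satisfies
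$$
S_J=1+(n-2-2|J|)\,a_2>1.
$$
For $n=5,6,7$ there are $5$, $6$ and $22$ such sets, respectively. Thus $N\geq N_n$ here as well. \hfill$\square$

\begin{thebibliography}{99}

\bibitem{Bu68} D. L. Burkholder. Independent sequences with the Stein property. {\it Ann. Math. Statist.}, 39: 1282-1288, 1968.

\bibitem{DK21} V. Dvo\v{r}\'{a}k and O. Klein. Probability mass of Rademacher sums beyond one standard deviation. arXiv:2104.10005, 2021.

\bibitem{HK94} P. Hitczenko and S. Kwapie\'{n}. On the Rademacher series. In {\it Probability in Banach Spaces, 9}, Volume 35 of {\it Progr. Probab.}, 31-36. Birkh\"{a}user, Boston, 1994.

\bibitem{HP23} L. Hollom and J. Portier. Tight lower bounds for anti-concentration of Rademacher sums and Tomaszewski's counterpart problem. arXiv:2306.07811, 2023.

\bibitem{HLS19} Z.-C. Hu, G. Lan and W. Sun. Some explorations on two conjectures about Rademacher sequences. arXiv:1910.11312, 2019.

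\bibitem{KK20} N. Keller and O. Klein. Proof of Tomaszewski's conjecture on randomly signed sums. arXiv:2006.16834, 2020.

\bibitem{Note23} {\it A note on the Hitczenko-Kwapie\'{n} conjecture about a Rademacher sequence}. Preprint, arXiv:2310.14878, 2023.

\bibitem{Ol96} K. Oleszkiewicz. On the Stein property of Rademacher sequences. {\it Probab. Math. Statist.}, 16: 127-130, 1996.

\end{thebibliography}
\end{document}
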